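# Wavelet deconvolution of a compactly supported density under Laplace-type errors with unknown heteroscedastic scales

Claude

*Autonomous unpublished manuscript*

**Abstract** A bounded, compactly supported density is to be estimated from one noisy measurement per unit. The errors are of Laplace type with known order $\delta>1$, and each has its own unknown scale, subject to a known positive lower bound. We construct an adaptive wavelet estimator that does not use the scales. If $\delta\le 2$, or if the ratio of the support length to the lower bound does not exceed an explicit threshold, its mean integrated squared error over Besov balls in the dense zone is $O(N^{-2s/(2s+2\delta+1)}+N^{-\omega_*})$. Here $N$ is an effective sample size and $\omega_*$ is an explicit arctangent. The first term is optimal on large balls, and no exponent above $\omega_*$ is valid for all balls. Beyond the threshold, no estimator is uniformly consistent on large balls.

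**Keywords** Density deconvolution · Unknown heteroscedasticity · Wavelet thresholding · Harmonic measure · Lower bounds.

**Mathematics Subject Classification** 62G07, 62G20.

## 1 Motivations

We observe
$$Y_v=X_v+\epsilon_v,\qquad v\in\{1,\dots,n\},\tag{1}$$
where all the variables on the right are independent, the $X_v$ share an unknown bounded density $f$ supported in $[-\Omega,\Omega]$, and $\epsilon_v$ has a density $g_v$ with scale $\sigma_v$. The aim is to recover $f$.

When the $g_v$ are known, the problem has a long history. For identical errors, see Fan (1991) and, for wavelet methods, Pensky and Vidakovic (1999) and Fan and Koo (2002). For heteroscedastic errors, Delaigle and Meister (2008) obtain optimal kernel rates over Sobolev classes, under a tightness condition on the errors. Our starting point is Theorem 1 of Chesneau (preprint). For known ordinary smooth errors of order $\delta$, it gives an adaptive wavelet estimator whose mean integrated squared error (MISE) over Besov balls is at most
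$$C\Big(\frac{\ln w_n}{w_n}\Big)^{2s/(2s+2\delta+1)},\qquad w_n=\sum_{v=1}^n(1+\sigma_v^2)^{-\delta}.\tag{2}$$
That estimator needs every one of the $n$ scales.

Less is known when the scales are unavailable and there are no replicates. Butucea and Matias (2005), Meister (2006) and Cai et al. (2020) treat a single unknown scale. Delaigle and Meister (2008, Section 4) sketch an extension to normal variances governed by one unknown parameter. The phase function methods of Delaigle and Hall (2016) and Nghiem and Potgieter (2018) allow errors of unknown type, but need an asymmetric $f$. Meister (2007) and, in higher dimension, Gassiat et al. (2022) use analyticity of the characteristic function of the signal to compensate for missing knowledge of the noise.

Here all $n$ scales are unknown. We work with Laplace-type errors, which include the example of Chesneau (preprint), and with scales bounded below by a known $\sigma_*>0$. Under a condition on $\Omega/\sigma_*$, which is void for $\delta\le2$ and is shown to be necessary otherwise, we obtain polynomial rates with no logarithmic factor. Up to an explicit smoothness level, they improve on (2) for bounded scales, and improve on it by a power of $n$ for slowly polynomially growing scales. Above that level, a second exponent takes over:
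$$\omega_*=\frac2\pi\arctan\frac{2\pi\sigma_*}{\Omega}.$$

Several tools are borrowed. Dividing by the pooled error transform is suggested in Delaigle and Meister (2008). The thresholding penalty and its analysis follow Birgé and Massart (2001). The link between harmonic measure and noisy analytic continuation is classical; see Trefethen (2020) and Grabovsky and Hovsepyan (2020) for such power laws. We combine it with a Wiener–Hopf type splitting to separate signal from noise. Our chi-square bounds follow the method of Fan (1991).

Section 2 states the assumptions and Section 3 fixes the wavelet notation. The estimator is built in Section 4. Section 5 contains the results and Section 6 the proofs.

## 2 Assumptions

Write $\mathcal Fh(t)=\int h(x)e^{-itx}dx$. Let $\mathcal D$ be the set of densities supported in $[-\Omega,\Omega]$ and bounded by $C_*$. We assume that $f\in\mathcal D$.

Fix $\delta>1$, and let $g$ be the density with $\mathcal Fg(t)=(1+t^2)^{-\delta/2}$. It is a gamma mixture of centred normal densities, and is even, positive, bounded and decreasing on $[0,\infty)$. We assume that
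$$\epsilon_v=\sigma_v\xi_v,\qquad \xi_1,\dots,\xi_n\ \text{i.i.d. with density } g,\qquad \sigma_v\ge\sigma_*.\tag{3}$$
The constants $\Omega,C_*,\delta,\sigma_*$ are known. The scales $\sigma_v$ are unknown, may depend on $n$, and have no upper bound. They may also be random, with arbitrary unknown laws, if they are independent of each other and of the $X_v$ and $\xi_v$.

*Example.* Laplace errors correspond to $\delta=2$. More generally, let $\epsilon_v$ be a sum of $k$ independent Laplace variables with unknown, possibly different, scales $\sigma_{u,v}\ge\sigma_*$. If $(D_1,\dots,D_k)$ is uniform on the simplex, then
$$\prod_{u=1}^k(1+\sigma_{u,v}^2t^2)^{-1}=\mathbb E\Big(1+t^2\sum_{u=1}^kD_u\sigma_{u,v}^2\Big)^{-k}.$$
So (3) holds with $\delta=2k$.

Set $\rho_\delta=\infty$ for $\delta\le2$, and
$$\rho_\delta=\pi\left(\frac{\sin(2\pi/\delta)}{\sin^3\big((\pi-2\pi/\delta)/3\big)}\right)^{1/2}\quad\text{for }\delta>2.$$
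For instance, $\rho_4=\pi\sqrt8$. The upper bound requires
$$\Omega/\sigma_*\le\rho_\delta.\tag{4}$$
Finally, put $\lambda_v=\sigma_*/\sigma_v\in(0,1]$ and
$$A=\sum_{v=1}^n\mathbb E\lambda_v^\delta,\qquad B=\sum_{v=1}^n\mathbb E\lambda_v,\qquad N=\frac{A^2}{B}.$$
These numbers are unknown, and $N\le A\le B\le n$.

## 3 Wavelets and Besov balls

Let $\phi,\psi$ be a real Meyer scaling function and wavelet in the Schwartz class (Meyer 1992). For any function $h$, put $h_{j,k}=2^{j/2}h(2^j\cdot-k)$. The family $(\psi_{j,k})_{j,k\in\mathbb Z}$ is an orthonormal basis of $\mathbb L^2(\mathbb R)$, and $\mathcal F\psi$ is supported in $\{2\pi/3\le|t|\le8\pi/3\}$.

Let $s,M>0$ and $p,r\in[1,\infty]$. With $\alpha_k=\int h\phi_{0,k}$ and $\beta_{j,k}=\int h\psi_{j,k}$, we write $h\in B^s_{p,r}(M)$ when
$$\|(\alpha_k)_k\|_p+\Big\|\big(2^{j(s+1/2-1/p)}\|(\beta_{j,k})_k\|_p\big)_{j\ge0}\Big\|_r\le M.$$
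Smoothness is thus measured on the whole line. Other sufficiently regular wavelets give equivalent norms. We set $\mathcal D^s_{p,r}(M)=\mathcal D\cap B^s_{p,r}(M)$.

## 4 Hard thresholding estimator

Dividing the data by $\sigma_*$ replaces $\Omega$ by $\Omega/\sigma_*$, and changes $C_*$ and $M$ by constant factors. Here and in Section 6 we therefore take $\sigma_*=1$.

**Estimation of the pooled error density.** For a probability $\Pi$ on $(0,1]$, let $g_\Pi(x)=\int\lambda g(\lambda x)\Pi(d\lambda)$. For a finite signed measure $\Delta$, let
$$\|\Delta\|_*^2=\int\Big|\int\frac{e^{-itx}}{\sqrt{1+x^2}}\,\Delta(dx)\Big|^2\frac{dt}{\pi(1+t^2)}.$$
Let $\mathbb Y$ be the measure with a unit mass at each $Y_v$. Enumerate the pairs $(\nu,\Pi)$ of probabilities on $[-\Omega,\Omega]$ and $(0,1]$ that have finitely many atoms, with rational locations and weights. Let $(\widehat\nu,\widehat\Pi)$ be the first pair for which $\|\mathbb Y-n\,\nu\star g_\Pi\|_*$ is within $1$ of its infimum. Put $\widehat g=g_{\widehat\Pi}$.

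**Thresholding.** For $j\ge0$ and $k\in\mathbb Z$, define
$$Z_{j,k}=\frac1{2\pi}\sum_{v=1}^n\int|2^{-j}t|^\delta\,\overline{\mathcal F\psi_{j,k}(t)}\,e^{-itY_v}dt.$$
Let $\widehat B=1+\#\{v:|Y_v|\le\Omega\}$ and $J=\lfloor\frac12\log_2\widehat B\rfloor$. At level $j$, split $\mathbb Z$ into the blocks
$$I_{j,j}=\{|k|<2^j\},\qquad I_{j,l}=\{2^{l-1}\le|k|<2^l\}\quad(l>j).$$
Put $L_l(d)=d\ln(e2^{l+1}/d)$ and $L_l(0)=0$. For a constant $\kappa>0$, let $\widehat S_{j,l}$ maximize
$$\sum_{k\in S}Z_{j,k}^2-\kappa\widehat BL_l(|S|)$$
over $S\subseteq I_{j,l}$, with a fixed rule for ties. This keeps the largest coefficients of the block, so it is hard thresholding at a data-driven level. Set
$$\widehat F=\sum_{0\le j\le l\le J}\ \sum_{k\in\widehat S_{j,l}}2^{j\delta}Z_{j,k}\psi_{j,k}.\tag{5}$$

**Reconstruction.** With $T=5+\pi/\Omega$, our estimator is
$$\widehat f=\operatorname*{argmin}_{h\in\mathcal D}\int_{|t|>T}\Big|\mathcal Fh(t)-\frac{\mathcal F\widehat F(t)}{n|t|^\delta\mathcal F\widehat g(t)}\Big|^2dt.\tag{6}$$
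Low frequencies can be omitted because
$$\|h\|_2^2\le C\int_{|t|>T}|\mathcal Fh|^2,\qquad h\in\mathbb L^2([-\Omega,\Omega]).\tag{7}$$
Indeed, the operator $h\mapsto(2\pi)^{-1/2}\mathcal Fh|_{[-T,T]}$ is compact, so its norm is attained. That norm is less than $1$, since a nonzero entire function cannot vanish on $\{|t|>T\}$. By (7), the estimator (6) is a Hilbert space projection onto a closed convex set. It is therefore well defined and measurable.

## 5 Results

**Theorem 1** *Consider (1) under (3) and (4). Let $\widehat f$ be (6), with $\kappa$ larger than a constant depending only on $\delta$ and $\Omega/\sigma_*$. Let $M>0$, $p,r\in[1,\infty]$ and*
$$s>(2\delta+1)(1/p-1/2)_+.\tag{8}$$
*There is a constant $C$, independent of $n$ and of the scales, such that*
$$\sup_{f\in\mathcal D^s_{p,r}(M)}\mathbb E\|\widehat f-f\|_2^2\le C\big(N^{-2s/(2s+2\delta+1)}+N^{-\omega_*}\big),\qquad \omega_*=\frac2\pi\arctan\frac{2\pi\sigma_*}\Omega.$$

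The proof rests on a thresholding bound and on a stability inequality for the pooled error density.

The first term dominates when $s\le s_*=(\delta+\frac12)\omega_*/(1-\omega_*)$. For Laplace errors, $s_*>22$ if $\Omega=\sigma_*$, and $s_*=5/2$ if $\Omega=2\pi\sigma_*$. If a fixed fraction of the scales is bounded, then $N\asymp w_n\asymp n$. For $s\le s_*$ we then obtain (2) without its logarithm and without knowing the scales. For $p<2$, condition (8) is also weaker than the condition $s>(2\delta+1)/p$ under which (2) was proved.

We turn to lower bounds, for which deterministic scales suffice. For $\Sigma\subseteq[\sigma_*,\infty)^n$, let
$$\mathcal R(\Sigma)=\inf_{\widetilde f}\ \sup_{\sigma\in\Sigma}\ \sup_{f\in\mathcal D^s_{p,r}(M)}\mathbb E\|\widetilde f-f\|_2^2,$$
where the infimum is over all estimators. Put $S_u(\sigma)=\sum_v(\sigma_*/\sigma_v)^u$. We use two subsets of $[\sigma_*,\infty)^n$:
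$$\mathcal V(\sigma)=\Big\{\sigma':\ \tfrac12\le\frac{S_u(\sigma')}{S_u(\sigma)}\le2\ \text{ for }u\in\{1,\delta,2\delta\}\Big\},\qquad \Sigma_n(\tau)=\{\sigma:S_\delta(\sigma)\ge\tau n\}.$$
Both $N$ and $w_n$ keep their order of magnitude on $\mathcal V(\sigma)$. Both are of order $n$ on $\Sigma_n(\tau)$.

**Theorem 2** *Consider (1) under (3), and let $s>0$ and $p,r\in[1,\infty]$. In each statement, $M$ and $C_*$ are assumed large enough, independently of $n$ and $\sigma$, and $c>0$ does not depend on $n$ or $\sigma$.*

*(a) For every $\sigma$ whose effective sample size $N$ is large enough, $\mathcal R(\mathcal V(\sigma))\ge cN^{-2s/(2s+2\delta+1)}$.*

*(b) There is $\tau=\tau(\delta)>0$ such that, for every $\omega'\in(\omega_*,1)$ and all large $n$, $\mathcal R(\Sigma_n(\tau))\ge cn^{-\omega'}$. The required size of $M$ and $C_*$ depends on $\omega'$.*

*(c) If (4) fails, there is $\tau>0$ such that $\mathcal R(\Sigma_n(\tau))\ge c$ for all large $n$.*

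Under (4) and (8), and for $s\le s_*$, the estimator $\widehat f$ is therefore minimax up to a constant over $\mathcal V(\sigma)$, on large balls. For $s>s_*$, the exponent $\omega_*$ is the largest one valid for all $M$ and $C_*$; we do not determine the exponent of an individual ball in that range. Part (c) shows that (4) is the exact condition for uniform consistency on all such classes.

Two examples with Laplace errors and $s\le s_*$ show how $N$ differs from $w_n$.

- Let $\sigma_v=v^a$ with $0<a<1/3$. Then $N\asymp n^{1-3a}$, whereas $w_n\asymp n^{1-4a}$ for $a<1/4$ and $w_n=O(\ln n)$ otherwise. Theorem 1 improves (2) by a power of $n$. It follows that the lower bound in Theorem 2 of Chesneau (preprint) does not hold over $\mathcal D^s_{p,r}(M)$ for these scales. The test densities used there are not compactly supported, and inequality (19) of that paper is not uniform in $\sigma_v$.
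- Let $\lfloor\sqrt n\rfloor$ scales equal $1$ and the others equal $n^{1/4}$. Then $N\asymp n^{1/4}$ and $w_n\asymp n^{1/2}$. Our rate is now slower than (2), and Theorem 2(a) shows that ignorance of the scales forces this loss.

Assumption (3) is narrower than ordinary smoothness, and some restriction of this kind is needed. For example, the density proportional to $(1-|x|)_+^2$ is ordinary smooth of order $2$. Let $k_\sigma$ denote its version at scale $\sigma$. The signal $f_0\star k_\sigma$ with noise $k_{\sigma'}$ gives the same data as the signal $f_0\star k_{\sigma'}$ with noise $k_\sigma$, and both signals are compactly supported if $f_0$ is. For general known errors, see the remark after the proof of Theorem 1.

## 6 Proofs

Recall that $\sigma_*=1$. Constants $c,C$ may change from line to line, and never depend on $n$ or the scales.

### Proof of Theorem 1

Any two elements of $\mathcal D$ are at squared distance at most $2C_*$, so we may assume $N\ge1$. We first establish two general results. Put $q=\min(p,2)$, $b=2/q-1$ and $s'=s-b/2$.

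**Proposition 1** *Let $A,B>0$ satisfy $1\le N=A^2/B\le B$. Let $Z_{j,k}=\sum_vh_{v,j,k}(Y_v)$ be real, with mean $A2^{-j\delta}\theta_{j,k}$. Assume (8) and the following.*

*(A1) For every $j\ge0$ and every finitely supported Euclidean unit vector $(a_k)$, the functions $h_v=\sum_ka_kh_{v,j,k}$ satisfy $\sum_v\mathbb Eh_v(Y_v)^2\le CB$ and $\|h_v\|_\infty\le C2^{j/2}$.*

*(A2) For $0\le j\le l$, $\|(\theta_{j,k})_{k\in I_{j,l}}\|_q\le C2^{-ls'-\delta(l-j)}$.*

*Let $\widehat B\ge1$ be any random variable, let $\widehat F$ be (5), and put $\mathcal E=\{c_1B\le\widehat B\le c_2B\}$ with $c_1,c_2>0$. Let $F=\sum_{j\ge0}\sum_k\theta_{j,k}\psi_{j,k}$. If $\kappa$ exceeds a constant depending only on $\delta,c_1,c_2$ and the constant in (A1), then*
$$\mathbb E\big(\mathbf 1_{\mathcal E}\|\widehat F/A-F\|_2^2\big)\le CN^{-2s/(2s+2\delta+1)}.$$

*Proof.* Fix a block $I_{j,l}$ with $4^l\le c_2B$; only such blocks are used on $\mathcal E$. Let $Z$ be its vector of coefficients, $\vartheta=\mathbb EZ$ and $W=Z-\vartheta$. A subscript $S$ denotes restriction to $S$, and $\|\cdot\|$ is the Euclidean norm.

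Let $|S|=d\ge1$. Bernstein's inequality, applied on a $1/2$-net of the unit sphere with at most $5^d$ points, gives
$$\mathbb P\big(\|W_S\|>C(\sqrt{Bx}+2^{j/2}x)\big)\le5^de^{-x}.$$
There are at most $e^{L_l(d)}$ such sets. The function $L_l$ is increasing on $[0,2^{l+1}]$, and $\max(d,l\ln2)\le L_l(d)\le2^{l+1}$. In particular $2^jL_l(d)\le2c_2B$. Take $x=(2\delta+5)L_l(d)+y$ with $y\ge0$, and sum over $S$. For some constant $\kappa_1$, the nonnegative variable $R_{j,l}=\max_S\{\|W_S\|^2-\kappa_1BL_l(|S|)\}$ satisfies
$$\mathbb P\big(R_{j,l}>CB(y+y^2)\big)\le2^{-(2\delta+1)l}e^{-y},\qquad\text{so}\qquad \mathbb ER_{j,l}\le CB2^{-(2\delta+1)l}.\tag{9}$$

Take $\kappa\ge5\kappa_1/(2c_1)$ and write $\mathrm{pen}(S)=\kappa\widehat BL_l(|S|)$. On $\mathcal E$, we have $\|W_S\|^2\le\frac25\mathrm{pen}(S)+R_{j,l}$ for all $S$. The definition of $\widehat S=\widehat S_{j,l}$ gives, for any $S$,
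$$\|Z_{S\setminus\widehat S}\|^2\le\|Z_{\widehat S\setminus S}\|^2+\mathrm{pen}(S)-\mathrm{pen}(\widehat S).$$
Combine this with $\|\vartheta_{S\setminus\widehat S}\|^2\le2\|Z_{S\setminus\widehat S}\|^2+2\|W_S\|^2$ and $\|Z_{\widehat S\setminus S}\|^2\le2\|\vartheta_{\widehat S\setminus S}\|^2+2\|W_{\widehat S}\|^2$. On $\mathcal E$, we obtain
$$\begin{aligned}\|Z_{\widehat S}-\vartheta\|^2&\le4\|\vartheta_{S^c}\|^2+5\|W_{\widehat S}\|^2-2\,\mathrm{pen}(\widehat S)+2\|W_S\|^2+2\,\mathrm{pen}(S)\\&\le4\|\vartheta_{S^c}\|^2+3\,\mathrm{pen}(S)+7R_{j,l}.\end{aligned}$$
The contribution of the block to the loss is this quantity times $2^{2j\delta}/A^2$. By (9), the terms $R_{j,l}$ contribute at most $C/N$ in total. It remains to bound the sum over blocks of
$$\sum_{k\in I_{j,l}\setminus S}\theta_{j,k}^2+N^{-1}2^{2j\delta}L_l(|S|)\tag{10}$$
for sets $S$ of our choice, and the contribution of the blocks with $l>J$.

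Choose an integer $l_*\ge0$ with $2^{l_*}\asymp N^{1/(2s+2\delta+1)}$. For $l\le l_*$, take $S=I_{j,l}$. These blocks contribute at most $CN^{-1}2^{(2\delta+1)l_*}\le C2^{-2sl_*}$.

By (8), there is $\gamma>2\delta+1$ with $b\gamma<2s$. For $l=l_*+i$ with $i\ge1$, let $S$ index the $d=\lfloor2^{l-\gamma i}\rfloor$ largest $|\theta_{j,k}|$ in the block. The first term of (10) is at most $(d+1)^{-b}$ times the squared $\ell^q$ norm of the block. By (A2), expression (10) is then at most
$$C2^{-2\delta(l-j)}2^{-2sl_*}\big(2^{-(2s-b\gamma)i}+(1+i)2^{-(\gamma-2\delta-1)i}\big).$$
The sum over $j\le l$ and $i\ge1$ is at most $C2^{-2sl_*}$.

On $\mathcal E$, the blocks with $l>J$ contribute at most $C2^{-2Js'}\le CN^{-s'}$. This is small enough, since (8) and $\delta>1$ give $s'>2\delta s/(2\delta+1)>2s/(2s+2\delta+1)$. □

The second result needs some complex analysis. Let $U=\mathbb C\setminus[-i,i]$. For a probability $\mu$ on $[0,1]$, define
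$$m_\mu(t)=\int(1+\lambda^2t^{-2})^{-\delta/2}\mu(d\lambda),\qquad t\in U,$$
with principal powers. This function is even and analytic, and it tends to $1$ at infinity, uniformly in $\mu$. If $a=\int\lambda^\delta\Pi(d\lambda)$ and $\mu(d\lambda)=a^{-1}\lambda^\delta\Pi(d\lambda)$, then
$$|t|^\delta\mathcal Fg_\Pi(t)=a\,m_\mu(t),\qquad t\in\mathbb R\setminus\{0\}.\tag{11}$$

The map $t=1/\sinh\zeta$, where $\zeta=\alpha+i\beta$, is a conformal bijection from $\{|\beta|<\pi/2\}\setminus\{0\}$ onto $U$. Put $\omega(t)=1-2|\beta|/\pi$. Since $\operatorname{Re}t=\sinh\alpha\cos\beta/(\sinh^2\alpha+\sin^2\beta)$, we have $2|\operatorname{Re}t|\le\cot|\beta|$. Hence
$$\omega(t)\ge\frac2\pi\arctan(2|\operatorname{Re}t|),\quad\text{with equality if }|\sinh\alpha|=|\sin\beta|.\tag{12}$$

**Lemma 1** *Let $\Theta(t)=\frac\delta2|\arg(1+t^{-2})|$. If $|\operatorname{Re}t|>\pi/\rho_\delta$, then $\Theta(t)<\pi$ and $m_\mu(t)\ne0$ for every $\mu$. If $0<x<\pi/\rho_\delta$, there is $z$ with $\operatorname{Re}z>x$ and $\Theta(z)>\pi$.*

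*Proof.* The integrand of $m_\mu(t)$ takes nonzero values in a sector of opening $\Theta(t)$. So $\Theta(t)<\pi$ implies $m_\mu(t)\neq0$. This settles the case $\delta\le2$.

Let $\delta>2$ and $\vartheta=2\pi/\delta$. By symmetry, take $t=|t|e^{i\varphi}$ with $0<\varphi<\pi/2$. Then $\Theta(t)\ge\pi$ is equivalent to $\operatorname{Im}(e^{i\vartheta}(1+t^{-2}))\le0$, that is, to
$$(\operatorname{Re}t)^2\le\frac{\cos^2\varphi\,\sin(2\varphi-\vartheta)}{\sin\vartheta}.$$
The same equivalence holds with strict inequalities. The numerator is positive only for $\varphi>\vartheta/2$, and its derivative is $2\cos\varphi\cos(3\varphi-\vartheta)$. Its maximum is therefore $\sin^3((\pi-\vartheta)/3)$, attained at $3\varphi=\vartheta+\pi/2$. So the maximum of the right side is $(\pi/\rho_\delta)^2$, and both claims follow. □

**Proposition 2** *Assume (4). There are $\varepsilon_0,C>0$, depending only on $\delta,\Omega,C_*$, with the following property. Let $f\in\mathcal D$, let $\nu$ be a probability on $[-\Omega,\Omega]$, let $\Pi,\widetilde\Pi$ be probabilities on $(0,1]$, and put $a=\int\lambda^\delta\Pi(d\lambda)$. If $\|\nu\star g_{\widetilde\Pi}-f\star g_\Pi\|_*\le a\varepsilon$ with $0<\varepsilon\le\varepsilon_0$, then*
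$$\sup_{t\in\mathbb R,\,|t|>T}\Big|\frac{\mathcal Fg_\Pi(t)}{\mathcal Fg_{\widetilde\Pi}(t)}-1\Big|\le C\varepsilon^{\omega_*}.$$

*Proof.* Let $(a,m)$ and $(\widetilde a,\widetilde m)$ correspond to $\Pi$ and $\widetilde\Pi$ through (11). Put $\Phi(t)=\int\cos(tu)f(u)du$ and $\widetilde\Phi(t)=\int\cos(tu)\nu(du)$. Define
$$\Delta=\frac{\nu\star g_{\widetilde\Pi}-f\star g_\Pi}{a+\widetilde a},\qquad D=\frac{\widetilde a\widetilde\Phi\widetilde m-a\Phi m}{a+\widetilde a}.$$
Then $\|\Delta\|_*\le\varepsilon$. The function $D$ is even and analytic on $U$, and equals $|t|^\delta\operatorname{Re}\mathcal F\Delta(t)$ for real $t\neq0$.

For small $\eta>0$,
$$|D(t)|\le C_\eta e^{\Omega|\operatorname{Im}t|}\qquad\text{if }|\beta|\le\pi/2-\eta.\tag{13}$$
Indeed, $y=\lambda\sinh\zeta$ then lies in the closed set $\{|\operatorname{Im}y|\le\cos\eta+|\operatorname{Re}y|\cot\eta\}$, which avoids $\pm i$. So $|1+\lambda^2t^{-2}|=|y-i||y+i|$ is bounded below.

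*Step 1: the real axis.* Let $E\subset\mathbb R\setminus\{0\}$ be compact. Let $K$ be a real, smooth, compactly supported kernel with integral $1$ and vanishing moments of orders $1,\dots,L-1$. For $t\in E$ and $0<h\le1$, the Parseval and Cauchy–Schwarz relations give
$$\Big|\int\mathcal F\Delta(t+hy)K(y)dy\Big|\le C\|\Delta\|_*\big\|\sqrt{1+x^2}\,e^{-itx}\mathcal FK(hx)\big\|_{H^1}\le C\varepsilon h^{-3/2},$$
where $H^1$ is the Sobolev space in the variable $x$. By (13) and Cauchy's estimates, each derivative of $\operatorname{Re}\mathcal F\Delta$ is uniformly bounded near $E$. Thus $|D|\le C(\varepsilon h^{-3/2}+h^L)$ on $E$ for small $h$. Taking $h=c\varepsilon^{1/L}$ with $L$ large gives $\max_E|D|\le C_{E,\eta}\varepsilon^{1-\eta}$ for every $\eta>0$.

*Step 2: continuation.* On the strip $0<\beta<\pi/2-\eta$ we have $\operatorname{Im}t<0$. The analytic function $\zeta\mapsto e^{-i\Omega t}D(t)$ is bounded there by $C_\eta$. It is bounded by $C_\eta\varepsilon^{1-\eta}$ on the boundary set $\{\beta=0,\ \eta\le|\alpha|\le1/\eta\}$. By the two-constants theorem (Ransford 1995, Section 4.3), its modulus is at most $C_\eta\varepsilon^{(1-\eta)\omega_\eta(\zeta)}$, where $\omega_\eta$ is the harmonic measure of that set in the strip.

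As $\eta\downarrow0$, $\omega_\eta$ increases to $1-2\beta/\pi$. By Dini's theorem, the convergence is uniform on compact subsets of $\{0\le\beta<\pi/2\}\setminus\{0\}$. Since $D$ is even, every compact $\mathcal C\subset U$ on which $\omega>\omega_*$ satisfies
$$\max_{\mathcal C}|D|\le C_{\mathcal C}\,\varepsilon^{\omega_*}.\tag{14}$$

*Step 3: a separating contour.* Write $t=x+iy$ and $x_1=\pi/(4\Omega)$. Choose $y_0\ge2$ large and $y_1\in(0,1)$ small, so that $\omega>\omega_*$ and no $m_\mu$ vanishes on
$$\{|y|\ge y_0\}\cup\{|x|\ge x_1,\ |y|\le y_1\}.$$
This is possible because $\omega$ and $m_\mu$ tend to $1$ at infinity, while $\omega=1$ and $m_\mu\ge(1+x_1^{-2})^{-\delta/2}$ at real points with $|x|\ge x_1$. Consider the closed Jordan region
$$\mathcal K=\{|x|\le x_0,\ |y|\le y_0\}\setminus\{|x|>x_1,\ |y|<y_1\}.$$

For $x_0=\pi/\Omega$, the function $\Phi$ has no zero in $\mathcal K$. Indeed,
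$$\begin{aligned}\operatorname{Re}\Phi(t)&=\int f(u)\cos(xu)\cosh(yu)du>0&&\text{if }|x|\le x_1,\\ \operatorname{Im}\Phi(t)&=-\int f(u)\sin(xu)\sinh(yu)du\ne0&&\text{if }0<|x|\le\pi/\Omega,\ y\ne0.\end{aligned}$$
Since $\mathcal D$ is weakly compact in $\mathbb L^2$, we have $|\Phi|\ge c$ on $\mathcal K$, uniformly in $f$. Since $\Phi'$ is uniformly bounded on compact sets, such a bound persists for some fixed $x_0\in(\pi/\Omega,\pi/\Omega+1]$.

Use this $x_0$ and let $\mathcal C=\partial\mathcal K$. The contour encloses $[-i,i]$, and (12) gives $\omega>\omega_*$ on it. By (4) and Lemma 1, no $m_\mu$ vanishes on or outside $\mathcal C$. Weak compactness of the probabilities on $[0,1]$ then gives $|\widetilde m|\ge c$ on $\mathcal C$.

*Step 4: splitting.* On $\mathcal C$, put
$$\Psi=\frac{\widetilde a\,\widetilde\Phi}{a\,\Phi}-\frac m{\widetilde m}=\Big(1+\frac{\widetilde a}a\Big)\frac D{\Phi\widetilde m}.$$
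By (14), $|\Psi|\le C(1+\widetilde a/a)\varepsilon^{\omega_*}$ there. The quotient $\widetilde\Phi/\Phi$ is analytic inside $\mathcal C$ and equals $1$ at $0$. The quotient $m/\widetilde m$ is analytic outside $\mathcal C$ and equals $1$ at infinity. So, for $t$ outside $\mathcal C$, Cauchy's formula gives
$$\frac1{2\pi i}\oint_{\mathcal C}\frac{\Psi(z)}z\,dz=\frac{\widetilde a}a-1,\qquad\frac1{2\pi i}\oint_{\mathcal C}\frac{\Psi(z)}{z-t}\,dz=\frac{m(t)}{\widetilde m(t)}-1.$$
For small $\varepsilon_0$, the first identity yields $1/2\le\widetilde a/a\le2$, and then $|\widetilde a/a-1|\le C\varepsilon^{\omega_*}$. Real points with $|t|>T$ are at distance at least $4$ from $\mathcal K$, so the second yields $|m/\widetilde m-1|\le C\varepsilon^{\omega_*}$ there. We conclude by (11). □

We now apply the two propositions. Let $\Pi$ be the average of the laws of $\lambda_1,\dots,\lambda_n$, and let $m$ correspond to it through (11), so that $a=A/n$. The densities of the $Y_v$ sum to $Q=nf\star g_\Pi$, and
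$$Q\le g(0)B\ \text{ on }\mathbb R,\qquad Q\ge g(2\Omega)B\ \text{ on }[-\Omega,\Omega],\qquad|t|^\delta\mathcal FQ=A\,m\,\mathcal Ff.\tag{15}$$
Therefore $\mathbb EZ_{j,k}=A2^{-j\delta}\theta_{j,k}$, where
$$\theta_{j,k}=\frac1{2\pi}\int m\,\mathcal Ff\,\overline{\mathcal F\psi_{j,k}}.$$
The levels $j<0$ only carry frequencies $|t|\le4\pi/3$, so $\mathcal FF=m\mathcal Ff$ on $\{|t|>T\}$.

*On (A1).* Every $h_v$ equals the function $h$ with $\mathcal Fh=|2^{-j}t|^\delta\sum_ka_k\mathcal F\psi_{j,k}$. Hence $\|h\|_2\le(8\pi/3)^\delta$, and the Cauchy–Schwarz inequality on the support of $\mathcal Fh$ gives $\|h\|_\infty\le C2^{j/2}$. By (15), $\sum_v\mathbb Eh(Y_v)^2=\int h^2Q\le CB$.

*On (A2).* We have $\theta_{j,k}=\int f\psi^{[j]}_{j,k}$, where $\mathcal F\psi^{[j]}=m(2^j\cdot)\mathcal F\psi$. Cauchy's estimates give $|t^\ell m^{(\ell)}(t)|\le C_\ell$ for $|t|\ge2$. So the functions $\psi^{[j]}$, $j\ge0$, stay in a fixed bounded subset of the Schwartz space.

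It follows that $\int\psi^{[j]}_{j,k}\psi_{j',k'}$ vanishes if $|j-j'|>1$, and is otherwise bounded by $C(1+|k-2^{j-j'}k'|)^{-2}$. Expand $f$ in the wavelet basis and apply Schur's test. Using $\|(\beta_{-1,k})_k\|_1\le C\|f\|_1$ for the level $j'=-1$, we get
$$\|(\theta_{j,k})_k\|_p\le C2^{-j(s+1/2-1/p)}.$$
Fix an integer $l_0\ge0$ with $2^{l_0}\ge2\Omega$. The last bound gives (A2) for $l\le j+l_0$, with Hölder's inequality when $p>2$. If $l>j+l_0$, then $|k|\ge2\Omega2^j$ on $I_{j,l}$. The support condition on $f$ then gives $|\theta_{j,k}|\le C_L2^{j/2}2^{-lL}$ for every $L$, and (A2) follows again.

*Conclusion.* The variable $\widehat B-1$ is a sum of independent indicators, and its mean is of order $B$ by (15). For suitable $c_1,c_2$, Chebyshev's inequality gives $\mathbb P(\mathcal E^c)\le C/B\le C/N$.

The norm $\|\cdot\|_*$ is bounded by the total variation norm, and $Q$ is an $\mathbb L^1$ limit of the candidates $n\nu\star g_{\Pi'}$ of Section 4. Hence
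$$\|\widehat\nu\star\widehat g-f\star g_\Pi\|_*\le a\varepsilon,\qquad\text{where }\varepsilon=\frac{2\|\mathbb Y-Q\|_*+1}A.$$
By independence, $\mathbb E\|\mathbb Y-Q\|_*^2\le\int Q(x)(1+x^2)^{-1}dx\le CB$. So $\mathbb E\varepsilon^2\le C/N$, and $\mathbb P(\varepsilon>\varepsilon_0)\le C/N$.

Put $V=\mathcal Fg_\Pi/\mathcal F\widehat g$. For $|t|>T$, we have $m\ge2^{-\delta/2}$ and
$$\frac{\mathcal F\widehat F}{n|t|^\delta\mathcal F\widehat g}-\mathcal Ff=\frac Vm\,\mathcal F(\widehat F/A-F)+(V-1)\mathcal Ff.$$
On $\{\varepsilon\le\varepsilon_0\}$, Proposition 2, (6) and (7) therefore give
$$\|\widehat f-f\|_2^2\le C\big(\|\widehat F/A-F\|_2^2+\varepsilon^{2\omega_*}\big).$$
Take expectations on $\mathcal E\cap\{\varepsilon\le\varepsilon_0\}$, using Proposition 1 and $\mathbb E\varepsilon^{2\omega_*}\le(\mathbb E\varepsilon^2)^{\omega_*}$. The complementary event has probability at most $C/N$, and the loss never exceeds $2C_*$. This proves Theorem 1. □

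*Remark.* As a routine by-product, Proposition 1 also removes the logarithm from (2), in the range (8), for general known errors. Suppose that $|\mathcal Fg_v(t)|\ge c(1+\sigma_v^2t^2)^{-\delta/2}$ with arbitrary known $\sigma_v>0$, and that $w_n\ge1$. In $Z_{j,k}$, replace $|t|^\delta$ by $(1+\sigma_v^2)^{-\delta}/\mathcal Fg_v(t)$. Then $\|h_v\|_2^2\le C(1+\sigma_v^2)^{-\delta}$ and $f\star g_v\le C_*$. So (A1) and (A2) hold with $A=B=\widehat B=w_n$ and $m=1$. With $w_n$ as the denominator in (6), the MISE is at most $Cw_n^{-2s/(2s+2\delta+1)}$.

### Proof of Theorem 2

We draw the scales at random and bound the risk in the resulting mixture model. We use the inequality $\mathrm{KL}\le\chi^2$ between the Kullback and chi-square divergences, and three elementary facts:
$$\int_0^1ug(ux)du\ge\frac c{1+x^2},\qquad|(\mathcal Fg_\Pi)'(t)|\le\frac\delta{|t|}\mathcal Fg_\Pi(t),\qquad\int(1+x^2)h^2=\frac{\|\mathcal Fh\|_{H^1}^2}{2\pi}.\tag{16}$$
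The first bound survives convolution with any density on $[-\Omega,\Omega]$, with another constant.

**Part (a).** We use the following consequence of Tsybakov (2009, Theorem 2.5). Let $f_0,\dots,f_H$ be functions, with associated laws $\mathbb P_0,\dots,\mathbb P_H$, where $H$ exceeds an absolute constant. Suppose that

(H1) $\|f_i-f_j\|_2\ge2\varepsilon$ for $i\neq j$;

(H2) $\mathrm{KL}(\mathbb P_i,\mathbb P_0)\le\frac1{10}\ln H$ for all $i$.

Then every estimator satisfies $\max_i\mathbb P_i(\|\widetilde f-f_i\|_2\ge\varepsilon)\ge1/2$.

Assume $N\ge400$, and order the scales so that $\lambda_1\ge\dots\ge\lambda_n$. Put $\lambda'_v=\lambda_v$ for $v\le200$. For each of the other $n'=n-200$ indices, independently, draw one of $\lambda_{201},\dots,\lambda_n$ uniformly. With probability $1/4$, multiply it by an independent uniform variable on $(0,1)$. Call the result $\lambda_v'$, and let $\sigma'_v=1/\lambda'_v$.

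For $u>0$, we have $\frac34S_u(\sigma)\le\mathbb ES_u(\sigma')\le S_u(\sigma)$ and
$$\operatorname{Var}S_u(\sigma')\le\lambda_{200}^uS_u(\sigma)\le S_u(\sigma)^2/200.$$
Hence $\mathbb P(\sigma'\notin\mathcal V(\sigma))\le48/200<1/4$. The last $n'$ errors have a common density $\bar g$. Since $\sum_{v>200}\lambda_v\ge B/2$, the monotonicity of $g$, (11) and (16) give
$$n'\bar g(x)\ge\frac{cB}{1+x^2},\qquad n'\mathcal F\bar g(t)\le A|t|^{-\delta}.\tag{17}$$

Let $f_0$ be a $\mathcal C^\infty$ density that is positive exactly on $(-\Omega,\Omega)$. Fix a nonzero $\chi\in\mathcal C_c^\infty(0,1)$ and an integer $L\ge\delta+1$. Let $\Lambda=\lceil N^{1/(2s+2\delta+1)}\rceil$. For $\mathbf e\in\{0,1\}^\Lambda$, set
$$G_{\mathbf e}(x)=\sum_{k=0}^{\Lambda-1}e_k\chi(2\Lambda x/\Omega-k),\qquad h_{\mathbf e}=c_0\Lambda^{-s-L}G_{\mathbf e}^{(L)},\qquad f_{\mathbf e}=f_0+h_{\mathbf e}.$$
We have $\|h_{\mathbf e}^{(\ell)}\|_\infty\le C_\ell c_0\Lambda^{\ell-s}$, so $f_{\mathbf e}$ is a density for small $c_0$. The wavelet coefficients of $h_{\mathbf e}$ satisfy
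$$2^{j(1/2-1/p)}\|(\beta_{j,k})_k\|_p\le C_\ell2^{-j\ell}\|h_{\mathbf e}^{(\ell)}\|_p.$$
Use $\ell=0$ for $2^j\le\Lambda$, and some $\ell>s$ otherwise. This shows that $f_{\mathbf e}\in\mathcal D^s_{p,r}(M)$ when $M$ and $C_*$ are large.

*On (H1).* By the Varshamov–Gilbert lemma (Tsybakov 2009, Lemma 2.9), there are $H+1\ge2^{\Lambda/8}+1$ vectors $\mathbf e$, including $0$, at mutual Hamming distance at least $\Lambda/8$. For them, (H1) holds with $\varepsilon=cc_0\Lambda^{-s}$.

*On (H2).* By data processing, each of the first 200 observations contributes at most $\chi^2(f_{\mathbf e},f_0)\le Cc_0^2$. By (16) and (17), the others together contribute at most
$$CB^{-1}\|n'\mathcal F\bar g\,\mathcal Fh_{\mathbf e}\|_{H^1}^2,\qquad\text{where }\mathcal Fh_{\mathbf e}=c_0\Lambda^{-s}(it/\Lambda)^L\mathcal FG_{\mathbf e}.$$
The function $n'\mathcal F\bar g(t)(t/\Lambda)^L$ and its derivative are bounded by $CA\Lambda^{-\delta}(1+|t/\Lambda|^L)$. Plancherel's identity, applied to $G_{\mathbf e}$, $xG_{\mathbf e}$ and their $L$-th derivatives, gives
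$$\big\|(1+|t/\Lambda|^L)\big(|\mathcal FG_{\mathbf e}|+|(\mathcal FG_{\mathbf e})'|\big)\big\|_2\le C.$$
The total divergence is thus at most $Cc_0^2(1+N\Lambda^{-2s-2\delta})\le Cc_0^2\Lambda$. So (H2) holds for small $c_0$.

Consequently, for every estimator, some $f_{\mathbf e}$ is missed by at least $\varepsilon$ with mixture probability at least $1/2$. For some $\sigma'\in\mathcal V(\sigma)$, the conditional probability is then at least $1/4$. This proves (a).

**Two lemmas for parts (b) and (c).** The idea is to transfer a rational factor from the transform of the signal to the transform of the noise. Let $z$ be nonreal with $\operatorname{Re}z>\pi/\Omega$. Then $w_z=1+z^{-2}$ is nonreal. Define
$$R(w)=\frac w{(w-w_z)(w-\overline{w_z})},\qquad\varrho(t)=R(1+t^{-2})=\frac{t^2(1+t^2)}{(1-t^2/z^2)(1-t^2/\bar z^2)}.$$

**Lemma 2** *There are a $\mathcal C^\infty$ density $f_0$ supported in $[-\Omega,\Omega]$ and a nonzero real $\mathcal C^\infty$ function $h$ such that $\mathcal Fh=\varrho\,\mathcal Ff_0$, $\int h=0$ and $|h|\le Cf_0$.*

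*Proof.* The values $\mathcal F\varphi(z)$, for even nonnegative $\varphi\in\mathcal C_c^\infty(-\Omega,\Omega)$, form a convex cone in $\mathbb C$. Its closure contains $\cos(zu)$ for $0\le u<\Omega$. These points include $1$, a negative number (at $u=\pi/\operatorname{Re}z$), and points on both sides of the real axis. So the cone is dense and, being convex, equals $\mathbb C$.

We can therefore add such a $\varphi$ to $\exp(-1/(\Omega^2-u^2))\mathbf 1_{\{|u|<\Omega\}}$ and normalize, to get an even density $f_0$ with $\mathcal Ff_0(z)=0$. Then $\mathcal Ff_0$ vanishes at each of the four simple poles $z'\in\{\pm z,\pm\bar z\}$ of $\varrho$. The quotient $\mathcal Ff_0(t)/(t-z')$ is the transform of
$$i\int_{-\infty}^xe^{iz'(x-u)}f_0(u)du=-i\int_x^\infty e^{iz'(x-u)}f_0(u)du.$$
This function is smooth. Its modulus is at most $Cf_0(x)$, because $f_0$ is positive on $(-\Omega,\Omega)$ and monotone near both endpoints. Partial fractions now give $h$. It is real because $\varrho$ is real and even on $\mathbb R$, and $\int h=\varrho(0)=0$. □

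Put $d=\delta/2$. For an integrable function $\varpi$ on $(0,\infty)$, let
$$\mathcal S\varpi(w)=\int_0^\infty(w+y)^{-d}\varpi(y)dy.$$
If $\sigma^2-1$ has density $\varpi$, the corresponding error density $g^\varpi$ satisfies
$$\mathcal Fg^\varpi(t)=|t|^{-\delta}\mathcal S\varpi(1+t^{-2}).\tag{18}$$
Let $\varpi_*(y)=1/(\pi\sqrt y(1+y))$. Under $\varpi_*$, the variable $1/\sigma$ has density $2/(\pi\sqrt{1-\lambda^2})$ on $(0,1)$. By (16), $g^{\varpi_*}(x)\ge c/(1+x^2)$.

Below, sectors of opening larger than $2\pi$ lie on the Riemann surface of the logarithm. Let $\mathcal P$ be the convex cone of functions $\varpi$ that are analytic for $|\arg y|<\pi$, nonnegative on $(0,\infty)$, and $O(\varpi_*(|y|))$ on $|\arg y|\le\pi/2$. It contains $\varpi_*$ and all log-normal densities. For $\varpi\in\mathcal P$, rotating the ray of integration to $\arg y=\pm\pi/2$ continues $\mathcal S\varpi$ analytically, with
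$$|\mathcal S\varpi(w)|\le C|w|^{-d}\qquad\text{for }|\arg w|\le5\pi/4.\tag{19}$$

**Lemma 3** *Let $\eta>0$. Let $G$ be analytic on $\{|\arg w|\le\pi+\eta\}$, real on $(0,\infty)$, and bounded by $H|w|^{-d}\min(|w|,|w|^{-1})$ on that sector. Then $G=\mathcal S\varpi$ on $(0,\infty)$, for a real function $\varpi$ with $|\varpi|\le C_\eta H\varpi_*$ and $\int\varpi=0$.*

*Proof.* The Mellin transform $G^*(u)=\int_0^\infty w^{u-1}G(w)dw$ is analytic for $|\operatorname{Re}u-d|<1$. Rotating the ray to $\arg w=\pm(\pi+\eta)$ gives $|G^*(u)|\le CHe^{-(\pi+\eta)|\operatorname{Im}u|}$ for $|\operatorname{Re}u-d|\le1/2$. By Stirling's formula,
$$\varpi(y)=\frac{\Gamma(d)}{2\pi i}\int_{\operatorname{Re}u=x}\frac{G^*(u)}{\Gamma(u)\Gamma(d-u)}\,y^{d-u-1}du$$
converges absolutely and does not depend on $x\in[d-\frac12,d+\frac12]$. It is real. The two extreme values of $x$ give $|\varpi(y)|\le C_\eta H\min(y^{-1/2},y^{-3/2})$.

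Take $x=d-\frac12$, which lies in $(0,d)$. Then
$$\int_0^\infty y^{d-u-1}(w+y)^{-d}dy=w^{-u}\,\frac{\Gamma(u)\Gamma(d-u)}{\Gamma(d)}.$$
Fubini's theorem and Mellin inversion yield $\mathcal S\varpi=G$. Finally, $\int\varpi=\lim_{w\to+\infty}w^dG(w)=0$. □

**Part (b).** Choose $\beta\in(0,\pi/2)$ with $\omega_*<1-2\beta/\pi<\omega'$, and $\alpha>0$ with $\sinh\alpha=\sin\beta$. By (12), the nonreal point $z=1/\sinh(\alpha+i\beta)$ satisfies $\operatorname{Re}z>\pi/\Omega$. Take $f_0$ and $h$ from Lemma 2. Fix $0<\eta<\min(\pi/4,\pi-|\arg w_z|)$ such that $1-2\beta/\pi+\eta/\pi<\omega'$.

For a positive integer multiple $K$ of $2\pi/\alpha$, define
$$E_K(w)=\frac{\cos(K\zeta)}{\cosh(K\beta)},\qquad\text{where }\cosh\zeta=\sqrt w,\quad|\operatorname{Im}\zeta|<\pi.$$
The point $\zeta$ is determined up to sign and the cosine is even, so $E_K$ is analytic for $|\arg w|<2\pi$. It is real on $(0,\infty)$. Since $w_z=\cosh^2(\alpha+i\beta)$, we have $E_K(w_z)=E_K(\overline{w_z})=1$.

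If $\pi/2<|\operatorname{Im}\zeta|<\pi$, then $|\arg\cosh\zeta|\ge|\operatorname{Im}\zeta|$. On the sector $|\arg w|\le\pi+\eta$, we therefore have $|\operatorname{Im}\zeta|\le(\pi+\eta)/2$, and
$$|E_K|\le2H_K,\qquad H_K=e^{K((\pi+\eta)/2-\beta)}\ge1.$$
The only poles of $R$ in this sector are $w_z$ and $\overline{w_z}$. So $G=R\,(1-E_K)\,\mathcal S\varpi_*$ is analytic there. By (19), and the maximum principle near these two points, Lemma 3 applies with $H=CH_K$. Let $\varpi$ be the function it provides.

Put $c_K=c_0/H_K$, and
$$f_1=f_0+c_Kh,\qquad\varpi_0=\varpi_*,\qquad\varpi_1=\varpi_0+c_K\varpi.$$
For a small $c_0$ independent of $K$, these are densities and $\varpi_1\ge\varpi_0/2$. Both $f_0$ and $f_1$ belong to $\mathcal D^s_{p,r}(M)$ when $M$ and $C_*$ are large.

We compare the signal $f_1$ with i.i.d. scales governed by $\varpi_0$, and the signal $f_0$ with i.i.d. scales governed by $\varpi_1$. By (18),
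$$\mathcal F\big(f_1\star g^{\varpi_0}-f_0\star g^{\varpi_1}\big)(t)=c_K\,\mathcal Ff_0(t)\,\mathcal Fg^{\varpi_0}(t)\,\varrho(t)\,\frac{\cos(K\operatorname{arsinh}(1/t))}{\cosh(K\beta)}.$$
On the real line, $|\varrho|\le C\min(t^2,1)$ and $|\varrho'|\le C$. The derivative of the cosine factor is at most $K/|t|$, and $\mathcal Ff_0$ is a Schwartz function. With (16), the $H^1$ norm of the right side is at most $Cc_KKe^{-K\beta}$. Since $f_1\star g^{\varpi_0}\ge c/(1+x^2)$,
$$\chi^2\big(f_0\star g^{\varpi_1},f_1\star g^{\varpi_0}\big)\le CK^2e^{-(\pi+\eta)K}\le C_1e^{-\pi K}.$$

Take the smallest admissible $K$ with $C_1e^{-\pi K}\le1/(2n)$, so that $e^{\pi K}\le Cn$. By Pinsker's inequality, the two laws of the sample are at total variation distance at most $1/2$. The average of the two mixture risks of any estimator is therefore at least
$$c\|f_1-f_0\|_2^2\ge c\,n^{-(1-2\beta/\pi+\eta/\pi)}\ge c\,n^{-\omega'}.$$

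Let $\tau=\frac14\int(1+y)^{-d}\varpi_0(y)dy$. Under both hypotheses, $\mathbb ES_\delta(\sigma)\ge2\tau n$, so $\mathbb P(\sigma\notin\Sigma_n(\tau))\le C/n$. Projection onto $\mathcal D$ does not increase the loss, so we may assume that the loss is at most $2C_*$. Hence $\mathcal R(\Sigma_n(\tau))\ge cn^{-\omega'}-C/n$, which proves (b).

**Part (c).** Now $\pi/\Omega<\pi/\rho_\delta$. By Lemma 1, there is a nonreal $z$ with $\operatorname{Re}z>\pi/\Omega$ and $d|\arg w_z|>\pi$. As $y$ ranges over $(0,\infty)$, the argument of $(w_z+y)^{-d}$ fills an interval of length greater than $\pi$. Log-normal densities approximate point masses, so the convex cone $\{\mathcal S\varpi(w_z):\varpi\in\mathcal P\}$ is dense in $\mathbb C$, and hence equals $\mathbb C$.

Adding a suitable element of $\mathcal P$ to $\varpi_*$ and normalizing gives a density $\varpi_0\in\mathcal P$ with
$$\varpi_0\ge c\varpi_*,\qquad\mathcal S\varpi_0(w_z)=\mathcal S\varpi_0(\overline{w_z})=0.$$
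By (19), Lemma 3 applies to $G=R\,\mathcal S\varpi_0$ for small $\eta$, and provides a function $\varpi$. Take $f_0$ and $h$ from Lemma 2. For a small fixed $c_0>0$, both $f_1=f_0+c_0h$ and $\varpi_1=\varpi_0+c_0\varpi\ge\varpi_0/2$ are densities. By (18),
$$\mathcal F(f_1\star g^{\varpi_0})=(1+c_0\varrho)\,\mathcal Ff_0\,\mathcal Fg^{\varpi_0}=\mathcal F(f_0\star g^{\varpi_1}).$$
The two mixture models coincide for every $n$, although $f_0\ne f_1$. The last paragraph of part (b) gives $\mathcal R(\Sigma_n(\tau))\ge c-C/n$. This proves (c), and Theorem 2. □

## References

Birgé, L. and Massart, P. (2001). Gaussian model selection. *J. Eur. Math. Soc.*, 3, 203–268.

Butucea, C. and Matias, C. (2005). Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. *Bernoulli*, 11, 309–340.

Cai, J., Horrace, W.C. and Parmeter, C.F. (2020). Density deconvolution with Laplace errors and unknown variance. Center for Policy Research Working Paper 225, Syracuse University.

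Chesneau, C. (preprint). Wavelet-based density estimation in a heteroscedastic convolution model. Université de Caen Basse-Normandie.

Delaigle, A. and Hall, P. (2016). Methodology for non-parametric deconvolution when the error distribution is unknown. *J. R. Stat. Soc. B*, 78, 231–252.

Delaigle, A. and Meister, A. (2008). Density estimation with heteroscedastic error. *Bernoulli*, 14, 562–579.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.*, 19, 1257–1272.

Fan, J. and Koo, J.Y. (2002). Wavelet deconvolution. *IEEE Trans. Inform. Theory*, 48, 734–747.

Gassiat, E., Le Corff, S. and Lehéricy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Statist.*, 50, 303–323.

Grabovsky, Y. and Hovsepyan, N. (2020). Explicit power laws in analytic continuation problems via reproducing kernel Hilbert spaces. *Inverse Problems*, 36. arXiv:1907.13325.

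Meister, A. (2006). Density estimation with normal measurement error with unknown variance. *Statist. Sinica*, 16, 195–211.

Meister, A. (2007). Deconvolving compactly supported densities. *Math. Methods Statist.*, 16, 63–76.

Meyer, Y. (1992). *Wavelets and Operators*. Cambridge University Press.

Nghiem, L. and Potgieter, C.J. (2018). Density estimation in the presence of heteroscedastic measurement error of unknown type using phase function deconvolution. *Stat. Med.*, 37. arXiv:1705.09846.

Pensky, M. and Vidakovic, B. (1999). Adaptive wavelet estimator for nonparametric density deconvolution. *Ann. Statist.*, 27, 2033–2053.

Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

Trefethen, L.N. (2020). Quantifying the ill-conditioning of analytic continuation. *BIT Numer. Math.*, 60. arXiv:1908.11097.

Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation*. Springer.
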